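# A Short Proof of the Likelihood Weighting Bound for Non-Uniform Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are trained on a score matching loss, but they are judged by the distribution of their samples. The main theorem of Batzolis, Stanczuk, Schönlieb and Etmann connects the two when coordinates diffuse at different speeds: with the weighting matrix $GG^\top$, the loss bounds the Kullback–Leibler divergence up to a prior term. We prove this theorem by applying Itô's formula to one bounded function, integrating by parts and completing a square. A mollification handles drifts that are not smooth. The proof uses no time reversal theorem, no change of measure on path space and no density of the model. It also needs fewer hypotheses than the original, and it allows $G$ to be singular.

## 1. Introduction

A generative model is useful when its samples are distributed like the data. Score-based diffusion models [4] pursue this indirectly. They add noise to the data, regress a network on the score of the noisy distributions, and use the network to run a stochastic differential equation (SDE) back to time zero. A theorem is needed to turn a small regression error into a small sampling error.

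Song et al. [2] proved such a theorem for scalar noise schedules. Batzolis et al. [1, Theorem 1] extended it to matrix-valued schedules, and their training objective for non-uniform diffusion rests on this extension.

There are three established routes to bounds of this type, and each has a technical cost. The path space proof [1, 2] combines Anderson's time reversal theorem [3], the chain rule for relative entropy of path laws, and Girsanov's theorem. The entropy flow proof [5–8] differentiates the divergence between two solutions of Fokker–Planck equations. Its formal calculation is short, but it involves the logarithm of the unknown model density. One must therefore assume regularity and tail conditions on that density, as in [8], or appeal to parabolic regularity theory, as in [5]. The variational proof [9, 10] starts from a stochastic representation of the model's log-density, and needs a further entropy identity to reach the divergence.

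In this note we replace the model's log-density by the logarithm of a conditional expectation of a test function. For a smooth drift, this function and its first two spatial derivatives are bounded, so the formal calculation is already rigorous. We evaluate the function along the *forward* process, so the exact reverse process is never needed.

The test function is not new. It is Fleming's logarithmic transform [13], and it appears in the large deviation analysis of Dawson and Gärtner [12]. The closest earlier argument is that of Qian, Ren and Wang [11, Theorem 2.1]. They use the same interpolation to compare two diffusions running in the same direction of time, under regularity hypotheses that are verified separately. Formally, our calculation is theirs with the sign of one diffusion matrix reversed. For diffusion models, backward equations without the logarithm have been used to bound total variation, Wasserstein distance and the errors of individual statistics [14, 15]. What we add is the direct comparison of two processes running in opposite directions, carried out in full for Lipschitz coefficients.

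**This note makes three contributions:**

1. We give a self-contained proof of [1, Theorem 1] from Itô's formula and elementary analysis.
2. We dispense with Novikov's condition, invertibility of $G$, all conditions on the prior, and the Lipschitz and growth conditions on the true score.
3. We restore a factor $T$ that is missing from the printed statement, and show that it is necessary when $T>1$.

## 2. Notation

- **Derivatives.** The gradient $\nabla$ and Hessian $\nabla^2$ act on $x\in\mathbb R^d$. The class $C^{2,1}$ consists of functions with two continuous derivatives in $x$ and one in $t$.
- **Distributions.** A law and its density share a symbol. We write $\mathrm{KL}(\mu\,|\,\nu)=\int\ln\frac{d\mu}{d\nu}\,d\mu$ if $\mu\ll\nu$, and $+\infty$ otherwise.
- **Expectations.** Functions displayed without arguments inside $\mathbb E_t[\,\cdot\,]$ are evaluated at $(X_t,t)$, where $X$ is the forward process below.

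## 3. Methods

### 3.1 Background: the forward SDE and the learned SDE

The data $X_0\sim p_0$ are perturbed according to

$$
dX_t=f(X_t,t)\,dt+G(t)\,dW_t,\qquad 0\le t\le T, \tag{1}
$$

and $p_t$ is the law of $X_t$. Given a score model $s_\theta$, put

$$
a:=GG^\top,\qquad b:=a\,s_\theta-f,\qquad v:=\nabla\ln p_t-s_\theta .
$$

The sampler draws $Y_T$ from a prior $\pi$ and runs the learned SDE down to time zero:

$$
Y_t=Y_T+\int_t^T b(Y_r,r)\,dr+N_T-N_t,\qquad N_t:=\int_0^tG(r)\,d\bar W_r. \tag{2}
$$

Here $\bar W$ is a Brownian motion independent of $Y_T$. The model distribution $p_\theta^{SDE}$ is the law of $Y_0$. The likelihood-weighted loss is

$$
J:=\frac12\int_0^T\mathbb E_t|G^\top v|^2\,dt
=\frac T2\,\mathbb E_{t\sim U(0,T),\;x_t\sim p_t}\big[v^\top G(t)G(t)^\top v\big].
$$

### 3.2 The likelihood weighting bound

We ask that $G$ be continuous and that $f$ and $s_\theta$ be Lipschitz in $x$ with linear growth. We also ask that the data have a finite first moment and that the score exist for almost every $t$. These conditions are stated precisely in Appendix A.1. They are implied by the regularity assumptions of [2, Appendix A], which [1] adopts.

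**Theorem 1.** *Under Assumptions 1 and 2, for every probability measure $\pi$,*

$$
\mathrm{KL}(p_0\,|\,p_\theta^{SDE})\le \mathrm{KL}(p_T\,|\,\pi)+J .
$$

In [1] the last term is printed as $J/T$, because a time integral is written as a time average. Theorem 1 implies the printed inequality for every $T\le1$, including the horizon $T=1$ used in [1]. For $T>1$ the printed inequality is false (Section 4).

The complete proof is in Appendix A. Its idea is to noise the data up to time $t$ and let the model take over from there. For a test function $\varphi$, set

$$
u(x,t):=\ln\mathbb E\big[e^{\varphi(Y_0)}\,\big|\,Y_t=x\big].
$$

When $b$ is smooth, Itô's formula and an integration by parts give

$$
\frac{d}{dt}\,\mathbb E\,u(X_t,t)=\frac12\,\mathbb E_t|G^\top(\nabla u-v)|^2-\frac12\,\mathbb E_t|G^\top v|^2 .
$$

Dropping the first term, integrating, and applying Jensen's inequality at time $T$ yields

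$$
\mathbb E\,\varphi(X_0)\;\le\;\mathbb E\,u(X_T,T)+J\;\le\;\ln\mathbb E\,e^{\varphi(Y_0)}+\mathrm{KL}(p_T\,|\,\pi)+J .
$$

Taking the supremum over $\varphi$ gives the theorem.

### 3.3 Application of the bound to the exact reverse SDE

The path space proof takes time reversal as an input. Here its consequence for the marginals follows from the theorem.

**Corollary 1.** *Suppose in addition that $\nabla\ln p_t$ satisfies the conditions placed on $s_\theta$ in Assumption 1. Then the solution of (2) with $s_\theta=\nabla\ln p_t$ and $\pi=p_T$ has law $p_t$ at every time $t$.*

Indeed, Theorem 1 applied on $[t,T]$ has right-hand side zero.

The version of the theorem in [1, Appendix A.3] defines $p_t$ through the exact reverse SDE. The assumptions of [2] include the extra hypothesis of Corollary 1, so the two definitions agree and that version is covered too.

### 3.4 Application of the bound to multi-speed diffusion

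For a target $x$ and a condition $y$ that diffuse at different speeds, take $G=\operatorname{diag}(\sigma^xI,\sigma^yI)$. Then $a$ is the weighting matrix of [1, Theorem 3]. That theorem is deduced in [1] from the present bound and the denoising identity [17], and the deduction is unchanged.

Schedules in which some coordinates stop diffusing are also allowed, since $G$ may be singular. If $G$ has finitely many jumps, apply Theorem 1 on each interval of continuity, with the law of $Y$ at the right endpoint as the prior, and add the inequalities.

## 4. A solvable example

Let $d=1$, $f(x,t)=-\lambda x$, $G=\sqrt{2\lambda}$ and $p_0=\pi=\mathcal N(0,1)$, where $\lambda>0$. Then $p_t=\mathcal N(0,1)$ for all $t$. Choose $s_\theta(x,t)=-x+e^{-\lambda t}$. All the assumptions of [2] hold.

The learned drift is $b=-\lambda x+2\lambda e^{-\lambda t}$, so $Y$ is a stationary Ornstein–Uhlenbeck process plus a deterministic shift. Hence $Y_0\sim\mathcal N(m,1)$ with

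$$
m=\int_0^T e^{-\lambda t}\cdot2\lambda e^{-\lambda t}\,dt=1-e^{-2\lambda T}.
$$

It follows that

$$
\mathrm{KL}(p_0\,|\,p_\theta^{SDE})=\frac{m^2}{2},\qquad \mathrm{KL}(p_T\,|\,\pi)=0,\qquad J=\frac m2 .
$$

As $\lambda\to\infty$ we have $m\to1$. For every $T$, therefore, the coefficient of $J$ in Theorem 1 cannot be lowered. In particular, $J$ cannot be replaced by $J/T$ when $T>1$.

## 5. Conclusions and future work

The likelihood weighting bound follows from the time derivative of a single scalar function, and the matrix $GG^\top$ arises from completing a square. Neither the exact reverse process nor the density of the model plays any role.

As in the theorem of [1], the matrix $G$ depends only on time. We use this to obtain deterministic bounds on the derivatives of the flow. State-dependent noise would require moment bounds instead, and we do not treat it here.

## A. Proofs

### A.1 Assumptions and two classical lemmas

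**Assumption 1.** The map $G:[0,T]\to\mathbb R^{d\times d}$ is continuous. The fields $f$ and $s_\theta$ are Borel, and they are Lipschitz in $x$ and of linear growth, uniformly in $t$.

**Assumption 2.** We have $\mathbb E|X_0|<\infty$, and for almost every $t$ the law $p_t$ has a positive $C^1$ density.

Equations (1) and (2) can then be solved path by path, and Gronwall's inequality gives $\mathbb E\sup_t|X_t|<\infty$. Fix $L$ such that $b$ is $L$-Lipschitz in $x$ and $|b(x,t)|\le L(1+|x|)$.

The two lemmas below are textbook facts. We prove them so that the whole argument is on the page.

**Lemma 1** (Variational formula [16]). *For probability measures $\mu,\nu$ on $\mathbb R^d$,*

$$
\mathrm{KL}(\mu\,|\,\nu)=\sup_\varphi\Big\{\int\varphi\,d\mu-\ln\int e^\varphi\,d\nu\Big\},
$$

*where $\varphi$ may range either over bounded Borel functions or over $C_c^\infty(\mathbb R^d)$.*

*Proof.* Every bounded Borel function is the $(\mu+\nu)$-a.e. limit of a uniformly bounded sequence in $C_c^\infty$, so the two suprema agree. If $\nu(A)=0<\mu(A)$, the functions $n\mathbf 1_A$ show that the supremum is infinite.

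Otherwise let $\rho=d\mu/d\nu$. Jensen's inequality gives $\int(\varphi-\ln\rho)\,d\mu\le\ln\int e^\varphi d\nu$. Equality is approached by taking $\varphi$ to be $\ln\rho$ clipped to $[-n,n]$ and letting $n\to\infty$. ∎

Call a drift $c$ *regular* if it is continuous, $L$-Lipschitz in $x$, and has bounded continuous first and second derivatives in $x$. For such a drift, let $Y^{x,t}$ solve

$$
Y_r^{x,t}=x+\int_r^tc(Y_\tau^{x,t},\tau)\,d\tau+N_t-N_r,\qquad 0\le r\le t.
$$

**Lemma 2** (Kolmogorov's backward equation in logarithmic form). *Let $c$ be regular and $\varphi\in C_c^\infty(\mathbb R^d)$. Then $u(x,t):=\ln\mathbb E\exp\varphi(Y_0^{x,t})$ belongs to $C^{2,1}$ and satisfies*

$$
\partial_tu=c\cdot\nabla u+\tfrac12\operatorname{tr}(a\nabla^2u)+\tfrac12|G^\top\nabla u|^2,\qquad u(\cdot,0)=\varphi. \tag{3}
$$

*Moreover, $u$ and $\nabla^2u$ are bounded, and $|\nabla u|\le K:=e^{LT}\sup|\nabla\varphi|$.*

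*Proof.* For a fixed noise path, $Y_r^{x,t}+N_r$ solves an ordinary differential equation with vector field $-c(\,\cdot-N_r,r)$. Hence $Y_0^{x,t}$ and its first two $x$-derivatives are continuous in $(x,t)$. By Gronwall's inequality these derivatives have deterministic bounds, the first being $e^{LT}$. Thus $h:=e^u$, $\nabla h$ and $\nabla^2h$ are bounded and continuous, $h$ is bounded away from zero, and $|\nabla h|\le Kh$.

For $r<t$, the noise increments on $[0,r]$ and $[r,t]$ are independent, so $h(x,t)=\mathbb E\,h(Y_r^{x,t},r)$. Itô's formula for the fixed function $h(\cdot,r)$ gives

$$
h(x,t)-h(x,r)=\int_r^t\mathbb E\Big[c(Y_\tau^{x,t},\tau)\cdot\nabla h(Y_\tau^{x,t},r)+\tfrac12\operatorname{tr}\big(a(\tau)\nabla^2h(Y_\tau^{x,t},r)\big)\Big]d\tau .
$$

Divide by $t-r$ and shrink the interval to a point. The integrand is dominated by a constant times $1+|x|+\sup|N|$, so we obtain $\partial_th=c\cdot\nabla h+\frac12\operatorname{tr}(a\nabla^2h)$. Substituting $h=e^u$ gives (3). ∎

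### A.2 The likelihood weighting bound

**Theorem 1.** *Under Assumptions 1 and 2, for every probability measure $\pi$,*

$$
\mathrm{KL}(p_0\,|\,p_\theta^{SDE})\le \mathrm{KL}(p_T\,|\,\pi)+J .
$$

*Proof.* We may assume that the right-hand side is finite. Fix $\varphi\in C_c^\infty(\mathbb R^d)$ and a regular drift $c$. Let $u$ and $K$ be as in Lemma 2, and let $Y^c$ solve (2) with $c$ in place of $b$.

**The calculation.** Since $\nabla u$ and $\nabla^2u$ are bounded and $\partial_tu$ and $f$ grow at most linearly, we may take expectations in Itô's formula for $u(X_t,t)$. This gives

$$
\begin{aligned}
\mathbb E\,u(X_T,T)-\mathbb E\,\varphi(X_0)
&=\int_0^T\mathbb E_t\Big[\partial_tu+f\cdot\nabla u+\tfrac12\operatorname{tr}(a\nabla^2u)\Big]dt\\
&\overset{(\mathrm i)}{=}\int_0^T\mathbb E_t\Big[(c-b)\cdot\nabla u+a s_\theta\cdot\nabla u+\operatorname{tr}(a\nabla^2u)+\tfrac12|G^\top\nabla u|^2\Big]dt\\
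&\overset{(\mathrm{ii})}{=}\int_0^T\mathbb E_t\Big[(c-b)\cdot\nabla u-G^\top v\cdot G^\top\nabla u+\tfrac12|G^\top\nabla u|^2\Big]dt\\
&\overset{(\mathrm{iii})}{\ge}-K\int_0^T\mathbb E_t|c-b|\,dt-J .
\end{aligned}
$$

- Step (i) uses (3) and $f=as_\theta-b$.
- Step (ii) is the integration by parts $\mathbb E_t\operatorname{tr}(a\nabla^2u)=-\mathbb E_t[G^\top\nabla\ln p_t\cdot G^\top\nabla u]$. For almost every $t$, the field $G^\top\nabla\ln p_t=G^\top v+G^\top s_\theta$ is $p_t$-integrable, because $J<\infty$. The $C^1$ field $p_t\,a\nabla u$ and its divergence are then both Lebesgue integrable. So the divergence has integral zero, as one sees by inserting a cutoff $\chi(x/R)$ and letting $R\to\infty$.
- Step (iii) uses $|\nabla u|\le K$ and $\frac12|w|^2-z\cdot w\ge-\frac12|z|^2$.

By the definition of $u$, we have $\int e^{u(\cdot,T)}d\pi=\mathbb E\,e^{\varphi(Y_0^c)}$. Lemma 1 therefore bounds $\mathbb E\,u(X_T,T)$ by $\mathrm{KL}(p_T\,|\,\pi)+\ln\mathbb E\,e^{\varphi(Y_0^c)}$. Hence

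$$
\mathbb E\,\varphi(X_0)-\ln\mathbb E\,e^{\varphi(Y_0^c)}\le\mathrm{KL}(p_T\,|\,\pi)+J+K\int_0^T\mathbb E_t|c-b|\,dt. \tag{4}
$$

If $b$ is regular, take $c=b$, and Lemma 1 finishes the proof.

**Lipschitz drifts.** In general, extend $b$ by zero for $t\notin[0,T]$, and let $c_n$ be its mollification in $(x,t)$ at scale $1/n$. Each $c_n$ is regular and satisfies $|c_n|\le L(2+|x|)$, and $c_n\to b$ almost everywhere. Since all these fields are $L$-Lipschitz in $x$, for almost every $t$ the convergence holds at every $x$.

By dominated convergence, the last term of (4) tends to zero along $c=c_n$. Gronwall's inequality and dominated convergence also give, path by path,

$$
|Y_0^{c_n}-Y_0|\le e^{LT}\int_0^T|c_n-b|(Y_t,t)\,dt\longrightarrow0 .
$$

As $\varphi$ is bounded and continuous, passing to the limit in (4) yields

$$
\mathbb E\,\varphi(X_0)-\ln\mathbb E\,e^{\varphi(Y_0)}\le\mathrm{KL}(p_T\,|\,\pi)+J .
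$$

By Lemma 1, the supremum of the left-hand side over $\varphi$ is $\mathrm{KL}(p_0\,|\,p_\theta^{SDE})$. ∎
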